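\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=.9in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ob}{\bar{O}}
\newcommand{\en}{\varepsilon_n}

\begin{document}
\title{The shape of the distribution of Gaussian-driven stochastic variance: Estimation and goodness-of-fit testing on a fixed time span}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the shape of the stationary distribution $F$ of spot variance can be learned without a long time span, if the variance is a smooth increasing function of a Gaussian moving average whose kernel is a power times a smooth function. This class allows rough paths, long memory and leverage. The Hurst index $H$ is unknown within a given compact subset of $(0,1)$. Prices have jumps of activity below one and are recorded with conditionally independent noise at mesh $\Delta_n$. Over a known smoothness class, we estimate the normal score function $\Phi^{-1}\circ F$, up to an affine map and on the range visited by the variance, at rate $\Delta_n^{1/(8H+4)-\iota}$ for every $\iota>0$. The affine map is not identified in general. It is identified in the generalized inverse Gaussian family, whose three parameters we estimate at rate $\Delta_n^{1/(8H+4)}$. We also construct a goodness-of-fit test that has the Kolmogorov limit and detects smooth changes of shape of any larger order on the visited range. A lower bound, derived for Gaussian noise and no leverage, shows that this rate is optimal. It becomes faster as volatility becomes rougher.
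\end{abstract}

\section{Introduction}

Stochastic volatility models are often told apart by the marginal distribution they assign to spot variance. It is gamma in the model of \citet{heston} and log-normal in the long-memory and rough models of \citet{cr} and \citet{gjr}. The inverse Gaussian law is a popular competitor. Which of them describes the data is an old empirical question.

The usual approach estimates volatility from high-frequency returns and appeals to ergodicity \citep[e.g.,][]{cd,tt,zu}. \citet*{ctv}, CTV hereafter, do this for spot variance and noisy prices. They extend the occupation time estimator of \citet{ltt}, prove a functional central limit theorem at rate $T^{-1/2}$ as the time span $T$ grows, and derive goodness-of-fit tests. \citet{copula} develop a bivariate version. In equity data, CTV reject the gamma law and mostly the log-normal, and they suggest the generalized inverse Gaussian (GIG) family as the next candidate.

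Ergodicity has three costs. The mixing condition in CTV rules out long memory. The critical values depend on the dynamics of volatility and have to be simulated. Finally, the span must be long, yet of smaller order than $\Delta_n^{-H/(2H+1)}$, where $\Delta_n$ is the mesh and $H$ is the regularity of volatility. The last restriction is severe for rough volatility.

In this paper, we keep $T$ fixed. Let $F$ be the marginal distribution of the spot variance $V$, and let $g=\Phi^{-1}\circ F$, where $\Phi$ is the standard normal distribution function. Each $g(V_t)$ is standard normal by construction. Our structural assumption is that $g(V)$ is a Gaussian \emph{process}, with a moving average kernel of power type. This places no restriction on $F$ beyond smoothness. It implies that the short-run fluctuations of $g(V)$ have the same size at all levels of $V$, a property that determines $g$ up to an affine map. We call this affine class the \emph{shape} of $F$. All log-normal laws, for example, share one shape.

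Under the assumptions of Section 2, which allow for noise, leverage, price jumps of activity below one and unknown $H$, inference on the shape is governed by the rate
\begin{equation}\label{rate}
\en=\Delta_n^{1/(8H+4)}.
\end{equation}
We estimate a smooth shape nonparametrically, on the range visited by $V$, at almost this rate. In the GIG family the shape determines the law, so that the entire stationary distribution is estimated at rate $\en$ from a fixed span. We test a given shape with a statistic whose limit is the Kolmogorov distribution, whatever the roughness and memory of volatility. We then prove that $\en$ cannot be improved and that laws of the same shape cannot be separated. For $H<1/2$, $\en$ is faster than the rate $\Delta_n^{H/(4H+2)}$ of spot variance estimation. At $H=0.1$ the two exponents are $5/24$ and $1/24$.

The closest earlier result is due to \citet{gh}, who build on \citet{hoffmann}. They find the optimal rate $\Delta_n^{1/(4H+2)}$ for a scalar parameter in the function that links volatility to a fractional Brownian motion, with known $H\geq1/2$ and without noise, jumps or leverage. \citet{chlrsa,chlrsb} reach the same rate for estimating $H$ itself in the rough case. For semimartingale volatility, \citet{vetter} and \citet{bull} test the form of the volatility of volatility, and \citet{llz} estimate its integral under noise. That the marginal law and the diffusion coefficient of a diffusion with linear drift are tied to each other is used by \citet{as} and \citet{bss}. We are not aware of an earlier estimator of the whole link function, or a test of its form, that attains the optimal exponent for rough volatility.

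The difficulty is bias. Nonlinear functions of local variance estimates carry level-dependent biases, and the number of those that exceed $\en$ grows as $H$ decreases \citep[a related effect appears in][]{nourdin}. We build a statistic from which they are removed to any prescribed order. It combines pre-averaging \citep{jlmpv} with extrapolation across window lengths, in the spirit of the jackknife of \citet{llx}. Its analysis uses a moment formula of the kind developed for weak approximation errors by \citet{gassiat} and \citet{fsw}. The test is a marked empirical process, as in \citet{ks}.

Section 2 presents the model and the statistic. Section 3 contains the results on estimation, testing and optimality, and Section 4 concludes. All proofs are in the Appendix.

\section{The setting}

Let $B$ and $B^\perp$ be independent two-sided Brownian motions on $(\Omega,\F,(\F_t)_{t\in\mathbb R},\mathbb P)$, and set $W=\rho B+\sqrt{1-\rho^2}B^\perp$ with $|\rho|<1$. For a fixed $T>0$, the efficient log-price is
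\begin{equation}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sqrt{V_s}\,dW_s+J_t,\qquad t\in[0,T].
\end{equation}

\begin{assumption}\label{a1}
The drift $b$ is predictable and locally bounded. The process $J$ is adapted and equals the sum of its jumps. These satisfy $|\Delta J_t|\leq\Delta\bar J_t$ for a driftless $(\F_t)$-subordinator $\bar J$ whose L\'evy measure integrates $1\wedge x^r$, for a known $r\in(0,1)$.
\end{assumption}

\begin{assumption}\label{a2}
$V_t=G(Y_t)$, where $G=F^{-1}\circ\Phi$, the law $F$ has a positive $C^\infty$ density on $(0,\infty)$, and
\begin{equation}
Y_t=\int_{-\infty}^tK(t-s)\,dB_s,\qquad K(t)=t^{H-1/2}K_0(t).
\end{equation}
Here $K_0\in C^\infty[0,\infty)$, $K_0(0)\neq0$, $\int_0^\infty K^2=1$, and all derivatives of $K$ belong to $L^2(1,\infty)$. The index $H$ lies in a known interval $[H_-,H_+]\subset(0,1)$.
\end{assumption}

Thus $V$ is stationary with marginal law $F$, and $g=G^{-1}$. Neither $K$, $H$ nor $\rho$ is known. The assumption covers the fractional Ornstein--Uhlenbeck process for every $H$. Up to normalization, it also covers the kernels $t^{H-1/2}e^{-ct}$, $c>0$, and $t^{H-1/2}(1+t)^{-c}$, $c>H$, of \citet{blp}. The latter has long memory if $c\leq H+1/2$. Volatility that jumps is not covered.

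Two laws have the \emph{same shape} if their functions $g$ are increasing affine transformations of each other. We write $\mathcal R=\{V_t:t\in[0,T]\}$ for the range of the variance, which is almost surely an interval of positive length.

\subsection{Noisy observations and pre-averaging}

\begin{assumption}\label{a3}
We observe $Z_{i\Delta_n}=X_{i\Delta_n}+\omega(V_{i\Delta_n})U_i$ for $0\leq i\Delta_n\leq T$, where $\Delta_n\to0$. The unknown function $\omega\geq0$ is locally Lipschitz. The $U_i$ are i.i.d., centered, independent of $\F$, and have moments of all orders.
\end{assumption}

Let $h\asymp\Delta_n^{1/2}$ be a multiple of $4\Delta_n$. Fix an integer $\kappa\geq1+40/H_-^2$ and set
\begin{equation}\label{tuning}
L=\big\lceil h^{-H_-^2/20}\big\rceil,\qquad v=h^{-\varpi},\qquad 0<(2\kappa+1)\varpi<\frac{H_-^2}{20}\wedge\frac{1-r}{2}.
\end{equation}
Consider a window $[t,t+z)$, with $t$ and $z$ multiples of $h$. For $e\in\{0,1\}$, keep the observations whose index has parity $e$. Let $\bar Z^e(t,z)$ be $\sqrt{3/z}$ times the difference between their means over the second and the first half of the window. We define
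\begin{equation}
\eta(t,z)=[\bar Z^0(t,z)]_v\,[\bar Z^1(t,z)]_v,
\end{equation}
where $[\,\cdot\,]_v$ is the projection onto $[-v,v]$. The two factors contain different noise terms, so no noise variance has to be subtracted.

A crude estimate of $H$ is enough for our purpose. Let $z\asymp h^{1/4}$ be a multiple of $h$, and let $\check V_i(z)$ be the mean of $\eta(t,h)$ over the multiples $t$ of $h$ in $[iz,(i+1)z)$. Put
\begin{equation}
Q(z)=z\sum_i\big(\check V_{i+2}(z)-2\check V_{i+1}(z)+\check V_i(z)\big)^2,\qquad\tilde H=\frac12\log_2\frac{Q(2z)}{Q(z)}.
\end{equation}
By \emph{randomized rounding} of $x$ with mesh $c$ we mean $c\lfloor x/c+\tau\rfloor$, where $\tau$ is uniform on $(0,1)$ and independent of everything else. Let $\hat H$ be the randomized rounding of $\tilde H$ with mesh $1/L$, projected onto $[H_-,H_+]$.

\begin{lemma}\label{pilot}
Under Assumptions \ref{a1}--\ref{a3}, $\tilde H-H=O_p(h^{H/16})$. With probability tending to one, $\hat H$ equals a function of $(n,H,\tau)$ that is within $1/L$ of $H$.
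\end{lemma}

This variant of Le Cam's discretization lets us treat $\hat H$ as deterministic without splitting the sample.

\subsection{The realized variation of transformed variance}

We first estimate powers of the spot variance. Define weights $c_0,\ldots,c_{\bar\kappa}$ by
\begin{equation}
\Pi(x)=\sum_{\nu=0}^{\bar\kappa}c_\nu x^\nu=\prod_{\substack{0\leq i,l\leq\kappa\\(i,l)\neq(0,0)}}\left(\frac{x-2^{i\hat H+l/2}}{1-2^{i\hat H+l/2}}\right)^{\kappa},
\end{equation}
and, for $q=0,\ldots,\kappa$, set
\begin{equation}\label{powers}
\hat V^{[q]}_t=\sum_{\nu=0}^{\bar\kappa}c_\nu\prod_{i=0}^{q-1}\eta(t+i2^\nu h,2^\nu h).
\end{equation}
The weights sum to one and cancel biases proportional to $(2^\nu h)^{iH+l/2}$. The roots of $\Pi$ are repeated so that the cancellation survives the error in $\hat H$.

Next, we divide time into slots, cells and blocks. A \emph{slot} has length $\kappa2^{\bar\kappa}h$, which is what \eqref{powers} needs. A \emph{cell} consists of $N=\lceil h^{-2\hat H/(2\hat H+1)}\rceil$ slots, and we denote its length by $\delta$. A \emph{block} consists of $L$ cells, numbered $0,\ldots,L-1$. Block $j$ starts at $t_j=jL\delta$, and we use $j=1,\ldots,m$ with $m=\lfloor T/(L\delta)\rfloor-1$. The spot estimate $\tilde V_j$ is the mean of $\eta(t,h)$ over the slot starts $t$ in the cell preceding $t_j$, rounded to the nearest positive multiple of $h$.

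For a process $A$, let $\bar A_{j,i}$ be its mean over the slot starts in cell $i$ of block $j$, and let
\begin{equation}
D_{j,i}[A]=\sum_{l=0}^\kappa(-1)^l\binom\kappa l\bar A_{j,i+l\lambda}.
\end{equation}
The lag $\lambda\geq5$ is a fixed, sufficiently large integer that depends only on $\kappa$, $H_-$ and $H_+$.

Let $\phi$ be a smooth function on $(0,\infty)$ with $\phi'>0$. Write its Taylor polynomial of degree $\kappa$ at $x$ as $y\mapsto\sum_q\pi_q^\phi(x)y^q$. In block $j$, we estimate $\phi(V_t)$ by $\hat\phi_t=\sum_q\pi^\phi_q(\tilde V_j)\hat V_t^{[q]}$. Our basic statistic is
\begin{equation}\label{S}
S_j(\phi)=\frac N{|\mathcal I|}\sum_{i\in\mathcal I}D_{j,i}[\hat\phi]\,D_{j,i+2}[\hat\phi],\qquad\mathcal I=\{i:\sqrt L\leq i\leq L-\kappa\lambda-3\}.
\end{equation}
Lemma \ref{repr} shows that the pairs $(\tilde V_j,S_j(\phi))$ obey a regression with martingale difference errors and regression function proportional to $(\phi'/g')^2$. The remainder is not negligible for a general $\phi$, but it is negligible when $\phi$ is close to an affine function of $g$. We can therefore look for the $\phi$ that makes the regression flat.

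\section{Asymptotic properties}

Throughout, $T$ is fixed, $\Delta_n\to0$, and $\en$ is given by \eqref{rate}.

\subsection{Estimation of the volatility distribution}

A class $\mathcal C$ of smooth functions on $(0,\infty)$ is \emph{bounded} if, on every compact interval and uniformly over $\mathcal C$, the derivative of each order $p\geq0$ is bounded and the first derivative is bounded below by a positive constant. With $\bar S(\phi)=m^{-1}\sum_jS_j(\phi)$, set
\begin{equation}
\mathcal K(\phi)=\sup_x\Big|\frac1m\sum_{j=1}^m1_{\{\tilde V_j\leq x\}}\big(S_j(\phi)-\bar S(\phi)\big)\Big|.
\end{equation}
Let $\hat g\in\mathcal C$ be a measurable choice with $\mathcal K(\hat g)\leq\inf_{\mathcal C}\mathcal K+h$.

A family $(F_\upsilon)$ of laws as in Assumption \ref{a2}, indexed by an open Euclidean set, is \emph{regular} if $g_\upsilon(x)$ is jointly smooth and the following holds on every interval of positive length. For $\upsilon'\neq\upsilon$, $g_{\upsilon'}$ is not an affine function of $g_\upsilon$. Moreover, $1$, $g_\upsilon$ and the components of $\partial_\upsilon g_\upsilon$ are linearly independent.

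\begin{theorem}\label{est}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.\\
\textnormal{(i)} If $\mathcal C$ is bounded and contains $g$, then for every $\iota>0$,
\begin{equation}
\inf_{\alpha\in\mathbb R,\,\beta>0}\ \sup_{x\in\mathcal R}\big|\alpha+\beta\hat g(x)-g(x)\big|=O_p(\en\Delta_n^{-\iota}).
\end{equation}
\textnormal{(ii)} Let $\mathcal C=\{g_\upsilon:\upsilon\in\Upsilon\}$ for a regular family and a compact set $\Upsilon$, and write $\hat g=g_{\hat\upsilon}$. If $F=F_\upsilon$, then $\hat\upsilon-\upsilon=O_p(\en)$, uniformly in $\upsilon\in\Upsilon$.
\end{theorem}

The log-normal family is not regular, since it has a single shape. The family proposed by CTV is regular.

\begin{proposition}\label{gig}
The GIG family, with densities proportional to $x^{p-1}e^{-(ax+b/x)/2}$ for $a,b>0$ and $p\in\mathbb R$, is regular. So is its inverse Gaussian subfamily $p=-1/2$.
\end{proposition}

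In these families, $F_{\hat\upsilon}$ also estimates $F$ at levels that the variance never reaches in the sample. CTV note that they know of no estimator in a stationary volatility model that converges faster than $T^{-1/2}$. For $H\leq1/2$, their rate condition implies $\sqrt T\en\to0$. Under Assumptions \ref{a1}--\ref{a3}, the estimator $\hat\upsilon$ computed from the first unit of time alone is therefore such an estimator throughout their asymptotic regime.

\subsection{Goodness-of-fit testing}

For a given $\phi$ and $j\geq L+2$, write $S_j=S_j(\phi)$ and define weights by
\[
w_j^{-1}=\frac1{2L}\sum_{i=j-L}^{j-1}(S_i-S_{i-1})^2.
\]
With sums over $L+2\leq j\leq m$ and $\bar S_w=\sum w_jS_j/\sum w_j$, the test statistic is
\begin{equation}
KS(\phi)=\Big(\sum w_j\Big)^{-1/2}\sup_x\Big|\sum w_j1_{\{\tilde V_j\leq x\}}(S_j-\bar S_w)\Big|.
\end{equation}

\begin{theorem}\label{test}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let $F_0$ have a positive smooth density on $(0,\infty)$, and put $g_0=\Phi^{-1}\circ F_0$.\\
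\textnormal{(i)} If $F$ has the same shape as $F_0$, then
\begin{equation}
KS(g_0)\xrightarrow{d}\sup_{0\leq x\leq1}|\mathbb B(x)|,
\end{equation}
where $\mathbb B$ is a standard Brownian bridge.\\
\textnormal{(ii)} For fixed $F$, $KS(g_0)\to\infty$ in probability on the event that $g_0$ is not an affine function of $g$ on $\mathcal R$.\\
\textnormal{(iii)} Let $g_0(V_t)=Y_t+\theta_n\psi(Y_t)$, where $\psi$ is smooth with bounded derivative, $\theta_n\to0$ and $|\theta_n|/\en\to\infty$. Then $KS(g_0)\to\infty$ in probability on the event that $\psi$ is not affine on $\{Y_t:t\in[0,T]\}$.
\end{theorem}

In particular, rejecting when $KS(\log)>1.358$ is an asymptotic $5\%$ test of the whole log-normal family. It needs no bootstrap and no mixing condition. The event in (ii) has probability one if the two densities are real-analytic and the shapes differ. The event in (iii) has probability one if $\psi$ is real-analytic and not affine.

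A family with many shapes, such as the GIG, is handled by Neyman's $C(\alpha)$ device. Let $\check\upsilon$ be the coordinatewise randomized rounding of $\hat\upsilon$ with mesh $\sqrt\delta\log(1/h)$. Take $\phi=g_{\check\upsilon}$, and regress $S_j$, with weights $w_j$, on $1$ and $\partial_\upsilon\log g'_{\check\upsilon}(\tilde V_j)$. Let $LM$ be the reduction in the weighted residual sum of squares when $f_1(\tilde V_j),\ldots,f_l(\tilde V_j)$ are added to the regressors.

\begin{corollary}\label{chi}
Suppose that the conditions of Theorem \ref{est}\textnormal{(ii)} hold. Let $f_1,\ldots,f_l$ be smooth and, together with $1$ and the components of $\partial_\upsilon\log g'_\upsilon$, linearly independent on every interval of positive length. Then $LM\xrightarrow{d}\chi^2_l$.
\end{corollary}

A change of measure extends the main results to scalar diffusions.

\begin{corollary}\label{diff}
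Replace Assumption \ref{a2} by the assumption that $V$ is a stationary diffusion on $(0,\infty)$, $dV_t=\tilde b(V_t)dt+\varsigma(V_t)dB_t$, with smooth coefficients and $\varsigma>0$, and let $1/2\in[H_-,H_+]$. Let $g$ be a primitive of $1/\varsigma$. Then Theorem \ref{est}\textnormal{(i)} holds, and $KS(\phi)$ has the limit in Theorem \ref{test}\textnormal{(i)} whenever $\phi$ is an increasing affine function of $g$.
\end{corollary}

If the drift is linear, the marginal density is proportional to $g'(x)^2\exp\{\int_1^x(c_1-c_2y)g'(y)^2dy\}$, so two constants are again left to the long span. The \citet{heston} model, under the Feller condition, is tested with $\phi(x)=\sqrt x$.

\subsection{Lower bounds}

Let $P^n_{F,K}$ denote the law of the observations.

\begin{theorem}\label{lower}
Suppose that Assumptions \ref{a2}--\ref{a3} hold with $X_0=0$, $b=J=0$, $\rho=0$, constant $\omega>0$ and standard normal $U_i$.\\
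\textnormal{(i)} Let $(F_\theta)_{|\theta|<1}$ be laws as in Assumption \ref{a2}, with $g_\theta(x)$ jointly smooth. Then
\begin{equation}
\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\theta|\leq c\en}\big\|P^n_{F_\theta,K}-P^n_{F_0,K}\big\|_{TV}=0.
\end{equation}
\textnormal{(ii)} If $F^*$ has the same shape as $F$, there is a kernel $K^*$ as in Assumption \ref{a2}, with the same $H$, such that the law of $(X_t,V_t)_{t\in[0,T]}$ under $(F^*,K^*)$ is absolutely continuous with respect to its law under $(F,K)$.
\end{theorem}

By (i), no test has asymptotic power above its size when $\theta_n=o(\en)$ in Theorem \ref{test}(iii). Likewise, no estimator in Theorem \ref{est}(ii) has error $o_p(\en)$ uniformly over a parameter set with interior points. Both statements hold even if the kernel is known. By (ii), the affine map in Theorem \ref{est}(i) cannot be dropped, even with a continuous record.

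\section{Conclusion}

For Gaussian-driven variance, a fixed time span reveals the shape of the marginal distribution on the visited range, and it does not distinguish between laws of the same shape. The optimal rate for testing, and for estimation in regular families, is $\Delta_n^{1/(8H+4)}$. Roughness improves this rate, and long memory does not affect it.

The assumption on dependence takes the place of ergodicity, and a rejection is evidence against it and the null shape jointly. The results are asymptotic. The order $\kappa$ is large because it was chosen to keep the proofs short, and we have not studied finite-sample performance. Finding low-order versions of \eqref{S} for empirical work is a natural next step.

\appendix
\section{Appendix}

The constants $C,c>0$ may change from line to line, and ``w.h.p.'' means with probability tending to one. We write $\xi=\Ob(x_n)$ if $\|\xi\|_{L^p}\leq C_px_n$ for every $p$, uniformly in all indices. The maximum of polynomially many (in $1/h$) such variables is w.h.p.\ at most $h^{-\iota}x_n$, for every $\iota>0$. Let $\G_t=\F_t\vee\sigma(U_i:i\Delta_n<t)$, and put $K=0$ on $(-\infty,0]$.

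We make two reductions in all proofs except that of Theorem \ref{lower}. First, by localization \citep[Section 4.4.1]{jp}, $b$ is bounded. It suffices to argue on $\Omega_M=\{\sup_{[0,T]}|Y|\leq M-1\}$ for arbitrary $M$. We modify $G$ outside $[-M,M]$ so that it is strictly increasing, has bounded derivatives and takes values in a compact subset of $(0,\infty)$. This leaves the data unchanged on $\Omega_M$. Second, a Girsanov transformation of $B^\perp$ gives $b=0$. It preserves orders in probability and $\F$-stable convergence.

The bounds below use $G$ only through bounds on its values and derivatives, and the Girsanov densities are bounded in $L^2$. Hence $G$ may depend on $n$, provided it converges locally uniformly, with all derivatives, to a function as in Assumption \ref{a2}. This covers local alternatives and, by compactness, the uniformity in Theorem \ref{est}(ii).

Assumption \ref{a2} gives $\|K^{(p)}\|_{L^2(x,\infty)}\leq Cx^{H-p}$ for $p\geq1$ and $0<x\leq1$. With $\mu_t(s)=\E[Y_s\mid\F_t]$, it follows that
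\begin{equation}\label{Y}
\sup_{0\leq s\leq x}|Y_{t+s}-Y_t|=\Ob(x^H),\qquad\mu_t^{(p)}(t+x)=\Ob(x^{H-p}).
\end{equation}
Let $B^H$ be the fractional Brownian motion built on $B$ with kernel $K_0(0)t^{H-1/2}$. Near zero, the difference of the two kernels is $O(t^{H+1/2})$, with second derivative $O(t^{H-3/2})$. Therefore
\begin{equation}\label{fbm}
\text{second differences of }Y-B^H\text{ at lag }x\text{ are }\Ob(x^{1+H}).
\end{equation}

For a window of length $z\asymp h$, let $\bar U^e$ be the noise part of $\bar Z^e$. With $\Lambda(x)=\sqrt{12}\min(x,1-x)^+$, define
\[
\zeta(t,z)=z^{-1/2}\int_t^{t+z}\Lambda\Big(\frac{s-t}z\Big)\sqrt{V_s}\,dW_s,\qquad\eta^*=(\zeta+\bar U^0)(\zeta+\bar U^1).
\]
A star indicates that $\eta$ is replaced by $\eta^*$ in \eqref{powers}, while $\tilde V_j$ is left as it is. Both $\zeta$ and $\bar U^e$ are $\Ob(1)$, and the Brownian part of $\bar Z^e$ is $\zeta+\Ob(h)$. Hence, w.h.p.\ and for all windows,
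\begin{equation}\label{clip}
|\zeta+\bar U^e|\leq v,\qquad\big|[\bar Z^e]_v-\zeta-\bar U^e\big|\leq Cv(h+\chi).
\end{equation}
Here $\chi$ is the minimum of $1$ and $h^{-1/2}$ times the increment of $\bar J$ over any interval containing the window. For a mean $\bar\chi$ of $k$ such variables over disjoint intervals of length $O(h)$, Assumption \ref{a1} and Rosenthal's inequality give
\begin{equation}\label{chibar}
\E\bar\chi\leq Ch^{1-r/2},\qquad\bar\chi=\Ob(h^{1-r/2}+1/k).
\end{equation}

\subsection*{Proof of Lemma \ref{pilot}}

By Burkholder's inequality, \eqref{clip} and \eqref{chibar}, $\check V_i(z)$ differs from the mean of $V$ over its interval by $\Ob(h^{3/8}+h^H)$ on an event of probability tending to one. By \eqref{Y} and \eqref{fbm}, the second differences in $Q(z)$ are then
\[
z^H\big\{G'(Y_{iz})\Xi_i+\Ob(h^{H/8})\big\}.
\]
The $\Xi_i$ are normalized second differences of interval means of $B^H$. They form a stationary Gaussian sequence whose law does not depend on $z$, with positive variance and correlations $O(i^{2H-4})$. Freeze $G'(Y)$ on intervals of length $\sqrt z$, at a cost $\Ob(z^{H/2})$. On each of them, the mean of $\Xi_i^2$ is $\E\Xi_0^2+\Ob(z^{1/4})$. Thus
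\[
z^{-2H}Q(z)=\E\Xi_0^2\int_0^TG'(Y_t)^2dt+O_p(h^{H/16}),
\]
and likewise for $2z$. This proves the first claim. The roundings of $\tilde H$ and $H$ differ with probability at most $\E[1\wedge L|\tilde H-H|]\to0$, which proves the second. \qed

\medskip
From now on we condition on $\tau$ and take $\hat H$ to be deterministic with $|\hat H-H|\leq1/L$. Write $\ell=L\delta$. The choice of tuning parameters implies
\begin{equation}\label{orders}
\begin{gathered}
N^{-1/2}\asymp\delta^H,\qquad(mL)^{-1/2}\asymp\sqrt\delta\asymp\en\leq CL^{-3},\qquad L^{1-\kappa}\leq h^2,\\
\delta^H+(h/\delta)^H+\ell^H+\sqrt N\ell^{2H}\leq CL^{-4}.
\end{gathered}
\end{equation}
The argument used for $\check V_i$ shows that $\max_j|\tilde V_j-V_{t_j}|\leq L^{-3}$ w.h.p. Whenever this bound fails for some $j$, we replace $\tilde V_j$ by the rounded value of $V_{t_j}$. The bound then always holds, and $\tilde V_j$ remains $\G_{t_j}$-measurable.

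\subsection*{Three auxiliary results}

\begin{lemma}\label{key}
Let $s$ and $t$ be slot starts in block $j$ with $s\geq t_j+\delta$ and $t\geq s+\delta$. For $q,q'\leq\kappa$,
\[
\E\big[\hat V_s^{[q]*}\hat V_t^{[q']*}\mid\G_{t_j}\big]=\E\big[V_s^qV_t^{q'}\mid\G_{t_j}\big]+\Ob(h^2).
\]
\end{lemma}

\noindent\textbf{Proof.} Shift time so that $t_j=0$, write $\E_0$ for the conditional expectation, and let $\sigma=\sqrt G$. Consider the term with window lengths $z=2^\nu h$ at $s$ and $z'=2^{\nu'}h$ at $t$. Given $\F$, its noise averages are independent and centered. Its conditional mean is therefore
\[
\mathcal M(z,z')=\E_0\Big[\prod_{i<q}\zeta(s+iz,z)^2\prod_{i<q'}\zeta(t+iz',z')^2\Big].
\]

\emph{Step 1: a moment formula.} Let $f_1,\ldots,f_k$ be continuous with compact support in $(0,\infty)$. Then
\begin{equation}\label{wick}
\E_0\prod_{i=1}^k\int f_i(x)\sigma(Y_x)dW_x=\sum_{\mathcal P,a}\int\prod_{i=1}^kf_i(x_i)\prod_{i\text{ single}}\rho K(x_{a(i)}-x_i)\ \E_0\prod_{l=1}^k\sigma^{(|a^{-1}(l)|)}(Y_{x_l})\,dx.
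\end{equation}
Here $\mathcal P$ runs over the partitions of $\{1,\ldots,k\}$ into pairs and singles, and the members of a pair share one integration variable. The map $a$ assigns to each single another index.

To see this, replace the It\^o integrals by left-point Riemann sums, which converge in every $L^p$. By Gaussian integration by parts, each increment of $W$ is either paired with an identical increment or differentiates a factor $\sigma(Y_{x_l})$. In the second case it contributes the integral of $\rho K(x_l-\cdot)$ over its grid interval, which vanishes unless that interval precedes $x_l$. So only maps $a$ without cycles contribute. For these, the variables can be integrated one at a time, starting from the leaves. Each integration involves a single factor $K\in L^1_{loc}$. The integrals are thus absolutely convergent, and the Riemann sums converge to them by continuity of translation in $L^1$.

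\emph{Step 2: expansion.} Apply \eqref{wick} to $\mathcal M$. Substitute $s+zx_i$ for the variables of the first group and $t+z'x_i$ for those of the second, so that $x_i\in[0,\kappa]$. After this scaling, a pair contributes no power of $z$ or $z'$, and a single contributes $z^{1/2}$ or $z'^{1/2}$.

Put $\epsilon=z/\delta$ and $\epsilon'=z'/\delta$. Call a quantity \emph{expandable} if, for every $P$, it is a finite sum of monomials $\epsilon^e\epsilon'^{e'}$ plus $\Ob((h/\delta)^P)$. We require $e,e'\in\{iH+l/2:i,l\in\mathbb N_0\}$, and coefficients that are $\Ob(1)$ and free of $(\nu,\nu')$. All bounds must be uniform in $s$, $t$ and the $x_i$. Sums and products of expandable quantities are expandable. We check the factors in \eqref{wick}.

A single that points into its own group, say the first, contributes
\[
\rho\,(x_l-x_i)_+^{H-1/2}\cdot\delta^H\epsilon^HK_0\big(\delta\epsilon(x_l-x_i)\big).
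\]
The first factor is an integrable weight that is free of $\epsilon$, and the second is expandable. A single that points from the first group to the second contributes $\rho\epsilon^{1/2}\delta^{1/2}K(t-s+\delta(\epsilon'x_l-\epsilon x_i))$. This is expandable because $\delta^{p+1/2}|K^{(p)}|\leq C_p$ on $[\delta/2,1]$. A single that points the other way contributes zero. None of these expansions has a constant term.

The last factor in \eqref{wick} is a function of the conditional means and covariances of $Y$ at the $k$ time points. The means are expandable by Taylor's formula and \eqref{Y}. The covariance at times $y\geq\delta$ and $y+x$, $x\geq0$, is
\[
\varrho(x)-\int_y^\infty K(w)K(w+x)\,dw,\qquad\varrho(x)=\int_0^\infty K(w)K(w+x)\,dw.
\]
The derivatives of total order $p$ of the second term are $O(\delta^{-p})$. So are those of $\varrho$ on $[\delta/2,1]$. Hence covariances between the groups are expandable.

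Within a group we also need that $\varrho$ has an asymptotic expansion at $0+$ in the powers $x^i$ and $x^{2H+i}$. The integral over $w>1$ is smooth in $x\geq0$, and for $H=1/2$ so is the rest. For $H\neq1/2$, expand $K_0$ in both factors to high order. Terms that contain a Taylor remainder are as often differentiable on $[0,1]$ as we wish. The other terms are multiples of
\[
x^{2H+i+l}\int_0^{1/x}w^{H-1/2+i}(1+w)^{H-1/2+l}\,dw.
\]
The expansion of the integrand at infinity does not contain $w^{-1}$, as $2H$ is not an integer. The expression is therefore a multiple of $x^{2H+i+l}$ plus a power series in $x$.

Finally, the Gaussian expectation of a smooth function with bounded derivatives has Taylor expansions of every order in the mean and covariance matrix. By the heat equation, their coefficients and remainders are uniformly bounded on the convex set of positive semidefinite matrices. Expanding around $\epsilon=\epsilon'=0$ shows that the last factor is expandable. By Minkowski's inequality, so is $\mathcal M$.

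\emph{Step 3: extrapolation.} Only partitions without singles contribute to the constant term. The windows are disjoint, so the two copies of each $\zeta$ must be paired. As $\int\Lambda^2=1$, the constant term is $\E_0[V_s^qV_t^{q'}]$. Keep the monomials with $e,e'<\kappa H/2$. The rest is $\Ob(L^{-2\kappa})$ by \eqref{orders}. Summation against $c_\nu c_{\nu'}$ turns $\epsilon^e\epsilon'^{e'}$ into $\Pi(2^e)\Pi(2^{e'})(h/\delta)^{e+e'}$. Now $\Pi(1)=1$, while $|\Pi(2^e)|\leq C|\hat H-H|^\kappa\leq CL^{-\kappa}$ for every retained $e\neq0$. Since $L^{-\kappa}\leq h^2$, the lemma follows. \qed

\begin{lemma}\label{repr}
Let $\mathcal C$ be bounded. For $\phi\in\mathcal C$ and $u=\phi\circ G$,
\begin{equation}\label{regression}
S_j(\phi)=\gamma_nu'(Y_{t_j})^2+L^{-1/2}\xi_j(\phi)+R_j(\phi),\qquad\xi_j(\phi)=\sum_{q,q'}\pi_q^\phi(\tilde V_j)\pi_{q'}^\phi(\tilde V_j)\,\xi_j^{qq'},
\end{equation}
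where $\gamma_n\asymp1$ is deterministic and the following holds.\\
\textnormal{(a)} $\xi_j^{qq'}=\Ob(1)$ is $\G_{t_{j+1}}$-measurable and centered given $\G_{t_j}$.\\
\textnormal{(b)} For deterministic $\phi$, which may depend on $n$, $\xi_j(\phi)=\xi_j^\circ+\Ob(L^{-3})$. Here $\xi_j^\circ$ is a function of $Y_{t_j}$ and of the Brownian increments and the $U_i$ in block $j$. Given $\G_{t_j}$, it is centered, has bounded moments of all orders, and has variance $s_n^2(Y_{t_j})$. The functions $s_n^2$ are deterministic, uniformly Lipschitz and bounded away from zero. For a Wiener integral $\mathcal W$ of $(B,B^\perp)$ over the block, $|\E[\xi_j^\circ\mathcal W\mid\G_{t_j}]|\leq C(L/N)^{1/2}\|\mathcal W\|_{L^2}$.\\
\textnormal{(c)} W.h.p., for all $j$ and all $\phi\in\mathcal C$,
\[
|R_j(\phi)|\leq L^{-1}\|u''\|_j+\bar R_j,\qquad\|u''\|_j=\sup_{|y-Y_{t_j}|\leq1/L}|u''(y)|,
\]
where $\max_j\bar R_j\leq1/L$ and $m^{-1}\sum_j\bar R_j=o_p(\en)$.
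\end{lemma}

\noindent\textbf{Proof.} We write $D_i$ for $D_{j,i}$ and $\mu$ for $\mu_{t_j}$.

\emph{Step 1: linearization.} Let $V_{t_j}^q+e_t^q$ be the version of $\hat V_t^{[q]*}$ in which $V$ is frozen at $V_{t_j}$, both in the It\^o integrals and in the noise. Given $\G_{t_j}$, the $e_t^q$ are i.i.d.\ across slots and centered, because $\sum c_\nu=1$. By \eqref{Y} and Burkholder's inequality,
\[
\hat V_t^{[q]*}-V_t^q-e_t^q=\Ob(\ell^H).
\]
Freezing $V$ at time $t$ shows that the $\G_t$-conditional mean of this difference is $\Ob(h^H)$. Its mean over a cell is therefore $\Ob(\ell^HN^{-1/2}+h^H)$. Next, $D_i[V^q]=(G^q)'(Y_{t_j})D_i[Y]+\Ob(\ell^{2H})$. Since $D_i$ is a difference of order $\kappa$, \eqref{Y} gives
\begin{equation}\label{past}
\sqrt ND_i[\mu]=\Ob(i^{H-\kappa})=\Ob(h),\qquad i\in\mathcal I.
\end{equation}
By \eqref{orders}, we conclude that
\begin{equation}\label{lin}
\sqrt ND_i[\hat V^{[q]*}]=A_i^q+E_i^q+\Ob(L^{-4}),
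\end{equation}
where $A_i^q=\sqrt N(G^q)'(Y_{t_j})D_i[Y-\mu]$ and $E_i^q=\sqrt ND_i[e^q]$ are $\Ob(1)$.

\emph{Step 2: the martingale part.} Define $\xi_j^{qq'}$ as
\[
\sqrt L\,N|\mathcal I|^{-1}\sum_iD_i[\hat V^{[q]*}]D_{i+2}[\hat V^{[q']*}]
\]
minus its conditional mean given $\G_{t_j}$. Define $\xi_j^{\circ qq'}$ in the same way from the products $(A_i^q+E_i^q)(A_{i+2}^{q'}+E_{i+2}^{q'})$, and set $\xi_j^\circ=\sum\pi_q^\phi(V_{t_j})\pi^\phi_{q'}(V_{t_j})\xi_j^{\circ qq'}$. In the rest of this step we condition on $\G_{t_j}$.

Relative to the start of cell $i-l$, $l\geq1$, each factor of the $i$th product is the sum of a known part and an independent centered part. The known part is $\Ob(l^{H-\kappa})$, as in \eqref{past}. The conditional mean of the centered product at that time is thus $\Ob(l^{2(H-\kappa)})$, which is summable in $l$. Decompose each centered product into its martingale increments along the cells, and apply Burkholder's inequality separately to each lag. This gives $\xi_j^{\circ qq'}=\Ob(1)$, uniformly in the value of $Y_{t_j}$. The same argument, applied to the difference between two such values, shows that $s_n^2$ is uniformly Lipschitz. With \eqref{lin}, we obtain (a) and the approximation in (b).

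Let $e_t$, $A_i$ and $E_i$ be the combinations of $e_t^q$, $A_i^q$ and $E_i^q$ with coefficients $\pi_q^\phi(V_{t_j})$. After the noise is integrated out, $e_t$ is an even function of $W$. It is therefore uncorrelated with every Wiener integral. Splitting Wiener integrals into their independent parts over slots, we see that $e_te_{t'}$, $t\neq t'$, is orthogonal to all products $A_iA_l$ and $A_iE_l$. Hence $s_n^2$ is at least the variance of $\sqrt L|\mathcal I|^{-1}\sum_iE_iE_{i+2}$.

Because $\lambda\geq5$, the sum $\sum_iE_iE_{i+2}$ is a quadratic form without diagonal in the independent cell means $\sqrt N\bar e_i$. The coefficient of $N\bar e_i\bar e_{i+2}$ is at least one for $i\in\mathcal I$. So $s_n^2\geq c\operatorname{var}(e_t)^2$. Now $e_t+\phi(V_{t_j})$ is a polynomial in the noise and in $\sqrt x$ times a Gaussian vector of bounded dimension, evaluated at $x=V_{t_j}$. If only $x$ is varied, its mean is the Taylor polynomial of $\phi$. The Cram\'er--Rao inequality gives $\operatorname{var}(e_t)\geq cV_{t_j}^2\phi'(V_{t_j})^2\geq c$.

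For the last claim in (b), note that $\E[A_iA_{i+2}\mathcal W]=\E[E_iE_{i+2}\mathcal W]=0$. Moreover, $\E[e_tA_i\mathcal W]$ involves only the parts of $A_i$ and $\mathcal W$ in the slot of $t$. Summing over slots with the Cauchy--Schwarz inequality, $|\E[E_lA_i\mathcal W]|\leq CN^{-1/2}\|\mathcal W\|_{L^2}$. This proves (b).

\emph{Step 3: the conditional mean.} Let $\gamma_n=N\,\E[D_i[Y]D_{i+2}[Y]]$, which does not depend on $(j,i)$ by stationarity. By \eqref{fbm}, both factors are, for large $n$, within $C\delta^H$ in $L^2$ of one and the same $\kappa$th difference of $B^H$ at lag $\lambda\delta$. Here $C$ does not depend on $\lambda$, while that difference has norm $c(\lambda\delta)^H$. The ratio $C/c$ is bounded in terms of $\kappa$ and $H_\pm$. For $\lambda$ large enough, $\gamma_n\asymp N\delta^{2H}\asymp1$.

Every cell used by $D_i$ is at least $\delta$ away from every cell used by $D_{i+2}$, so Lemma \ref{key} applies. Within the block, the Taylor polynomial of $\phi$ at $\tilde V_j$ approximates $\phi(V_t)$ up to $C|V_t-\tilde V_j|^{\kappa+1}=\Ob(h^2)$. As $Nh^2\leq Ch$,
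\[
\E[S_j^*(\phi)\mid\G_{t_j}]=\frac N{|\mathcal I|}\sum_i\E\big[D_i[u(Y)]D_{i+2}[u(Y)]\mid\G_{t_j}\big]+\Ob(h).
\]
Let $\mathcal O=\Ob(\ell^H)$ be the oscillation of $Y$ over the block. The event $\{\mathcal O>1/L\}$ has probability $O(h^p)$ for every $p$. Outside it, $|D_i[u(Y)]-u'(Y_{t_j})D_i[Y]|\leq C\|u''\|_j\mathcal O^2$. By \eqref{past}, $N\,\E[D_i[Y]D_{i+2}[Y]\mid\G_{t_j}]=\gamma_n+\Ob(h^2)$. Hence
\[
\big|\E[S_j^*(\phi)\mid\G_{t_j}]-\gamma_nu'(Y_{t_j})^2\big|\leq\Theta_j\big(L^{-4}\|u''\|_j+h\big),
\]
where $\Theta_j=\Ob(1)$ does not depend on $\phi$. W.h.p.\ $\max_j\Theta_j\leq L$, and $Lh=o(\en)$.

\emph{Step 4: jumps and discretization.} By \eqref{clip}, the cell means of $\sqrt N\hat V^{[q]}$ and $\sqrt N\hat V^{[q]*}$ differ w.h.p.\ by at most $C\beta_i$, where $\beta_i=v^{2\kappa}\sqrt N(h+\bar\chi_i)$ and $\bar\chi_i$ is a mean over the slots of cell $i$. By \eqref{chibar} and \eqref{orders},
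\[
\beta_i=\Ob(v^{2\kappa}L^{-3}),\qquad\E\beta_i\leq Cv^{2\kappa}h^{(1-r)/2}\en.
\]
W.h.p., all $\beta_i\leq1$ and all variables in \eqref{lin} are bounded by $v$. Then $\sup_\phi|S_j(\phi)-S_j^*(\phi)|\leq CvL^{-1}\sum_{i<L}\beta_i$. By \eqref{tuning}, this bound is $\Ob(L^{-2})$ and has mean $o(\en)$. Together with Step 3, this proves (c). \qed

\begin{lemma}\label{emp}
\textnormal{(a)} Let $\xi_j=\Ob(1)$ be martingale differences as in Lemma \ref{repr}\textnormal{(a)}. On $\Omega_M$, the process $\mathbb M_n(x)=m^{-1/2}\sum_j1_{\{\tilde V_j\leq x\}}\xi_j$ is asymptotically equicontinuous in probability, and $\sup_x|\mathbb M_n(x)|=O_p(1)$.\\
\textnormal{(b)} Suppose that $s_n\to s$ locally uniformly, and let $f$ be bounded with finitely many discontinuities. Then $m^{-1/2}\sum_jf(Y_{t_j})\xi_j^\circ$ converges $\F$-stably to a centered mixed normal law with variance $T^{-1}\int_0^T(fs)^2(Y_t)\,dt$.
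\end{lemma}

\noindent\textbf{Proof.} (a) Given $\F_{t'}$, $Y_t$ has a density bounded by $C(t-t')^{-H}$, which is integrable in $t$. Successive conditioning gives $\int_0^T1_{\{Y_t\in I\}}dt=\Ob(|I|)$ for intervals $I$. The same bound for the second moment shows that the occupation measure of $Y$ has no atoms almost surely.

Multiply $\xi_j$ by $1_{\{|Y_{t_j}|\leq M-1\}}$, which changes nothing on $\Omega_M$. Outside an event of probability $O(h^p)$, $Y$ oscillates by at most $1/L$ on every block. The fraction of the retained $j$ with $\tilde V_j\in(x,y]$ is therefore $\Ob(|y-x|+1/L)$. The Burkholder and Cauchy--Schwarz inequalities give
\[
\mathbb M_n(y)-\mathbb M_n(x)=\Ob\big((|y-x|+1/L)^{1/4}\big).
\]
Kolmogorov's criterion proves the claims for the restriction of $\mathbb M_n$ to a grid of mesh $1/L$. The process can jump only at $O(1/h)$ deterministic points. At each of them it is within $\Ob(L^{-1/4})$ of its value at the nearest grid point, so the largest such deviation is $o_p(1)$.

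(b) We follow the standard route to stable convergence \citep[cf.][Section 2.2]{jp}. Put $\vartheta_j=m^{-1/2}f(Y_{t_j})\xi_j^\circ$. By Lemma \ref{repr}(b), $\prod_j\E[e^{\mathrm i\vartheta_j}\mid\G_{t_j}]$ converges in probability to $\exp\{-(2T)^{-1}\int_0^T(fs)^2(Y_t)dt\}$, and
\[
\mathcal E_n=\prod_je^{\mathrm i\vartheta_j}\big/\E[e^{\mathrm i\vartheta_j}\mid\G_{t_j}]
\]
is the terminal value of a uniformly bounded martingale. It remains to show that $\E[\mathcal E_n\Xi]\to\E\Xi$ for $\Xi\in L^2(\F)$. Since the $U_i$ are independent of $\F$, we may assume that $\Xi$ is measurable with respect to $\F_0$ and the path of $\mathbf B=(B,B^\perp)$ on $[0,T]$. By density, we may take $\Xi=\Xi_T$, where
\[
\Xi_t=\Xi_0\exp\Big\{\mathrm i\int_0^ta\,d\mathbf B+\frac12\int_0^t|a|^2\Big\},
\]
$\Xi_0$ is bounded and $\F_0$-measurable, and $a$ is a step function. The increment of this martingale over block $j$ is $\mathrm i\Xi_{t_j}\mathcal W_j+\Ob(1/m)$, with a Wiener integral $\mathcal W_j=\Ob(m^{-1/2})$. The $j$th factor of $\mathcal E_n$ is $1+\mathrm i\vartheta_j+\Ob(1/m)$. Summing the covariances of the increments of the two martingales and using Lemma \ref{repr}(b), we get $|\E[\mathcal E_n\Xi]-\E\Xi|\leq C\{(L/N)^{1/2}+m^{-1/2}\}\to0$. \qed

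\subsection*{Proof of Theorem \ref{est}}

We work on $\Omega_M$. The functions $\pi_q^\phi\pi_{q'}^\phi$ have uniformly bounded size and variation on compact intervals. Summation by parts and Lemma \ref{emp}(a) give
\[
\sup_{\phi\in\mathcal C}\sup_x\Big|\frac1m\sum_j1_{\{\tilde V_j\leq x\}}L^{-1/2}\xi_j(\phi)\Big|=O_p(\en).
\]
For $\phi=g$, $u$ is the identity on $[-M,M]$. Lemma \ref{repr} then gives $\mathcal K(g)=O_p(\en)$, and so $\mathcal K(\hat g)=O_p(\en)$.

Let $\Gamma=\gamma_n(\hat g'/g')^2-\bar S(\hat g)$ and $\Gamma_*=\sup_{\mathcal R}|\Gamma|$. All derivatives of $\Gamma$ of positive order are bounded on compact intervals. For $u=\hat g\circ G$, $u'$ is bounded below on $[-M,M]$, and hence $|u''|\leq C|\Gamma'\circ G|$ there. Lemma \ref{repr} now gives
\begin{equation}\label{basic}
\sup_I\Big|\frac1m\sum_j1_{\{\tilde V_j\in I\}}\Gamma(\tilde V_j)\Big|\leq O_p(\en)+\frac CL\sup_{\mathcal R^+}|\Gamma'|,
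\end{equation}
where $I$ runs over intervals and $\mathcal R^+$ is the $C/L$-neighborhood of $\mathcal R$.

(i) Let $z=h^\iota$, with $\iota$ so small that $Lz^{4/H}\to\infty$, and choose $p$ with $z^p\leq h$. Let $x$ be within distance $z$ of $\mathcal R$. W.h.p., $\mathcal R\cap[x-2z,x+2z]$ contains an interval of length $z$. On it, the Taylor polynomial of $\Gamma$ at $x$ of degree $p-1$ is bounded by $\Gamma_*+Ch$. Equivalence of norms on polynomials gives $|\Gamma'(x)|\leq C(\Gamma_*+h)/z$.

We may assume that $\Gamma_*\geq h$. Let $x_0\in\mathcal R$ attain $\Gamma_*$. On $I=[x_0-cz,x_0+cz]$, $\Gamma$ has constant sign and $|\Gamma|\geq\Gamma_*/2$. The path of $V$ visits $x_0$ and is H\"older continuous of order $H/2$. Since $z^{2/H}/\ell\to\infty$ and $L^{-3}=o(z)$, w.h.p.\ a fraction at least $z^{3/H}$ of the $\tilde V_j$ lie in $I$. By \eqref{basic},
\[
\Gamma_*z^{3/H}/2\leq O_p(\en)+C\Gamma_*/(Lz).
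\]
The last term is negligible relative to the left-hand side, so $\Gamma_*=O_p(\en h^{-3\iota/H})$. The ratio $g'/\hat g'$ therefore oscillates by $O_p(\en h^{-3\iota/H})$ on $\mathcal R$. Integration gives the claim, since $\iota$ is arbitrarily small.

(ii) For a compact interval $I_0$ of positive length, the oscillation of $(g'_{\upsilon'}/g'_\upsilon)^2$ on $I_0$ is at least $c(I_0)|\upsilon'-\upsilon|$ for all $\upsilon,\upsilon'\in\Upsilon$. Otherwise, a convergent sequence of counterexamples would violate the first regularity condition if its two limits differ, and the second if they agree. With probability arbitrarily close to one, $\mathcal R$ contains one of finitely many fixed intervals $I_0$. Then $\Gamma_*\geq c|\hat\upsilon-\upsilon|$, while $|\Gamma'|\leq C|\hat\upsilon-\upsilon|\leq C\Gamma_*$ on compact intervals. The argument in (i) thus applies with $z$ a small constant, and it gives $\Gamma_*=O_p(\en)$. \qed

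\subsection*{Proof of Proposition \ref{gig}}

The functions $g_\upsilon$ and $\partial_\upsilon g_\upsilon$ are real-analytic in $x$, so a linear relation on an interval extends to $(0,\infty)$. We have $1-F(x)\sim Cx^{p-1}e^{-ax/2}$ as $x\to\infty$, and the reciprocal of a GIG$(a,b,p)$ variable is GIG$(b,a,-p)$. Mills' ratio gives
\begin{equation}\label{tails}
g(x)^2=\begin{cases}ax+(1-2p)\log x+O(1),&x\to\infty,\\ b/x-(1+2p)\log x+O(1),&x\to0.\end{cases}
\end{equation}
Suppose that $g_{\upsilon'}=\alpha+\beta g_\upsilon$, where necessarily $\beta>0$. Square this identity and compare terms in \eqref{tails}. The term $\sqrt x$ gives $\alpha=0$. The others give $a'=\beta^2a$, $b'=\beta^2b$ and $1\mp2p'=\beta^2(1\mp2p)$. Adding the last two equations gives $\beta=1$, and hence $\upsilon'=\upsilon$.

Next, suppose that the derivative of $g$ in direction $(\dot a,\dot b,\dot p)$ is $\alpha+\beta g$. The log-density is $-g^2/2+\log g'$ plus a constant, so
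\[
\dot p\log x-\dot ax/2-\dot b/(2x)+\text{const}=-\alpha g-\beta g^2.
\]
By \eqref{tails}, $\alpha=0$, $\dot a=2\beta a$, $\dot b=2\beta b$ and $\dot p=-\beta(1-2p)=\beta(1+2p)$. Thus $\beta=0$, and the direction is zero. Both conditions pass to the subfamily $p=-1/2$. \qed

\subsection*{Proof of Theorem \ref{test}}

It suffices to argue along subsequences on which $\gamma_n\to\gamma>0$ and $s_n\to s$ locally uniformly. By Lemma \ref{repr}, $\sqrt L(S_j-S_{j-1})=\xi_j^\circ-\xi_{j-1}^\circ+o_p(1)$, uniformly in $j$, in all three cases. Means of $L$ consecutive terms $(\xi_i^\circ)^2-s_n^2(Y_{t_i})$ or $\xi_i^\circ\xi_{i-1}^\circ$ are $\Ob(L^{-1/2})$ by Burkholder's inequality. As $L\ell\to0$, the weights $\tilde w_j=w_j/L$ satisfy
\begin{equation}\label{weights}
\max_j|\tilde w_j-s^{-2}(Y_{t_j})|=o_p(1).
\end{equation}
They are $\G_{t_j}$-measurable, and truncating them at a large constant leaves them unchanged w.h.p.

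Consider $\mathbb M_n(x)=m^{-1/2}\sum\tilde w_j1_{\{\tilde V_j\leq x\}}\xi_j(g_0)$. It is asymptotically equicontinuous and bounded in probability by Lemma \ref{emp}(a). For fixed $G$ and $x$, replacing the summands by $s^{-2}(Y_{t_j})1_{\{V_{t_j}\leq x\}}\xi_j^\circ$ changes $\mathbb M_n(x)$ by a martingale that tends to zero in $L^2$. By Lemma \ref{emp}(b) and the Cram\'er--Wold device, $\mathbb M_n$ converges stably on $\Omega_M$ to $\mathbb W\circ\mathcal A$ in the uniform topology. Here $\mathbb W$ is a Brownian motion independent of $\F$, and
\[
\mathcal A(x)=\frac1T\int_0^T1_{\{V_t\leq x\}}s^{-2}(Y_t)\,dt.
\]
The function $\mathcal A$ is continuous and is the uniform limit of $m^{-1}\sum\tilde w_j1_{\{\tilde V_j\leq x\}}$.

(i) The function $u=g_0\circ G$ is affine on $[-M,M]$. The first term in \eqref{regression} is constant and cancels in $KS$. The remainders contribute at most $C\sqrt{mL}\,m^{-1}\sum\bar R_j=o_p(1)$. Hence $KS(g_0)$ converges stably on $\Omega_M$ to
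\[
\mathcal A(\infty)^{-1/2}\sup_x\Big|\mathbb W(\mathcal A(x))-\frac{\mathcal A(x)}{\mathcal A(\infty)}\mathbb W(\mathcal A(\infty))\Big|.
\]
Given $\F$, this has the law of $\sup|\mathbb B|$, by Brownian scaling and the continuity of $\mathcal A$.

(ii) and (iii). In case (ii), set $\theta_n=1$ and $f=(u')^2$. In case (iii), set $f=2\psi'$. Then $(u')^2=1+\theta_nf+O(\theta_n^2)$ and $u''=O(\theta_n)$ on $[-M,M]$. In both cases, \eqref{regression} and \eqref{weights} give
\[
KS(g_0)\geq\frac{c|\theta_n|}{\en}\Big\{\sup_y\Big|\int_0^T1_{\{Y_t\leq y\}}\big(f(Y_t)-\bar f\big)s^{-2}(Y_t)\,dt\Big|-o_p(1)\Big\}-O_p(1),
\]
where $\bar f$ is the mean of $f(Y_t)$ with weight $s^{-2}(Y_t)$. The occupation measure of $Y$ charges every open subinterval of its range. The supremum is therefore positive unless $f$ is constant on that range. \qed

\subsection*{Proof of Corollary \ref{chi}}

The rounding mesh is of larger order than $\en$. As in Lemma \ref{pilot}, we may therefore take $\check\upsilon$ to be deterministic with $|\check\upsilon-\upsilon|\leq C\en\log(1/h)$. For $u=g_{\check\upsilon}\circ G$, we have $\|u''\|_j\leq C|\check\upsilon-\upsilon|$ on $\Omega_M$, and
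\[
u'(Y_{t_j})^2=1+2(\check\upsilon-\upsilon)^\top\partial_\upsilon\log g'_{\check\upsilon}(\tilde V_j)+o(\en).
\]
By Lemma \ref{repr}, $S_j$ is a linear combination of the null regressors, plus $L^{-1/2}\xi_j$, plus a term whose mean absolute value is $o_p(\en)$. Let $\mathbf x_j$ be the vector of all regressors. By \eqref{weights}, $m^{-1}\sum\tilde w_j\mathbf x_j\mathbf x_j^\top$ converges to a matrix that is positive definite by linear independence. By Lemma \ref{emp}(b), $m^{-1/2}\sum\tilde w_j\mathbf x_j\xi_j$ converges stably to a mixed normal vector with that covariance matrix. In the limit, $LM$ is the squared norm of a rank $l$ orthogonal projection of a conditionally standard normal vector. \qed

\subsection*{Proof of Corollary \ref{diff}}

Fix a compact interval $I\subset(0,\infty)$. Let $\tilde g$ be a smooth increasing diffeomorphism of $(0,\infty)$ onto $\mathbb R$ that equals $g$ near $I$. Set $Y=\tilde g(V)$ until $V$ leaves $I$, and continue with $dY=-Y\,dt/2+dB$. By It\^o's formula, $Y$ solves this equation throughout, up to a bounded additional drift. Moreover, $Y_0$ has a positive density.

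By Girsanov's theorem and a change of the initial law, $Y$ is a stationary Ornstein--Uhlenbeck process under an equivalent measure. The price drift remains locally bounded. After extending the space to supply the Brownian path before time zero, Assumption \ref{a2} holds for $\tilde g^{-1}(Y)$ with $K(t)=e^{-t/2}$. The data of the two models agree on the event that $V$ stays in $I$. The proofs of Theorems \ref{est}(i) and \ref{test}(i) use that $g\circ G$ is affine only near the range of $Y$, so their conclusions hold on this event. Let $I$ increase to $(0,\infty)$. \qed

\subsection*{Proof of Theorem \ref{lower}}

\emph{Step 1: two given variance paths.} Let $V$ and $V'$ be deterministic and bounded below by $c$. The observation $Z_0$ is uninformative. The vector $(Z_{\Delta_n},Z_{2\Delta_n}-Z_{\Delta_n},\ldots)$ has length $k\asymp1/\Delta_n$ and is centered Gaussian. Its covariance matrix is $\Sigma=\operatorname{diag}(\int_{(i-1)\Delta_n}^{i\Delta_n}V)+\omega^2A$, where $A$ is tridiagonal with diagonal $(1,2,\ldots,2)$ and off-diagonal entries $-1$. The eigenvalues of $A$ are $4\sin^2\{(2l-1)\pi/(4k+2)\}$, and its normalized eigenvectors are cosines with entries $O(k^{-1/2})$. For $\Sigma_0=c\Delta_n\mathrm{Id}+\omega^2A$,
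\[
(\Sigma_0^{-2})_{ii}\leq\frac Ck\sum_{l=1}^k(\Delta_n+l^2/k^2)^{-2}\leq C\Delta_n^{-3/2}.
\]
With the diagonal matrix $E=\Sigma'-\Sigma$, the symmetrized Kullback--Leibler divergence is
\begin{equation}\label{kl}
\tfrac12\operatorname{tr}(\Sigma^{-1}E\Sigma'^{-1}E)\leq\tfrac12\operatorname{tr}(E^2\Sigma_0^{-2})\leq C\Delta_n^{-1/2}\int_0^T(V_t-V'_t)^2dt.
\end{equation}

\emph{Step 2: inverting the kernel.} Let $\tilde K(t)=t_+^{1/2-H}$. Then
\[
\mathcal Q(t)=(K*\tilde K)(t)=t\int_0^1x^{H-1/2}(1-x)^{1/2-H}K_0(tx)\,dx
\]
is smooth on $[0,\infty)$, with $\mathcal Q(0)=0\neq\mathcal Q'(0)$. Let $\Psi$ be continuous, adapted and zero on $(-\infty,-1]$. The Volterra equation $\mathcal Q'(0)f+\mathcal Q''*f=\Psi$ has the solution $f=\Psi/\mathcal Q'(0)+\mathsf r*\Psi$, with a continuous resolvent $\mathsf r$. This solution is adapted. If $\Psi$ is smooth, so is $f$, and
\begin{equation}\label{inv}
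K*(\tilde K*f'')=\Psi.
\end{equation}

We use two standard facts about $\tilde B=B+\int_{-1}^\cdot a_sds$ on $(-\infty,T]$, where $a$ is adapted and vanishes before $-1$. If $\int a^2<\infty$ almost surely, the law of $\tilde B$ is absolutely continuous with respect to that of $B$ \citep[Theorem 7.4]{ls}. Its relative entropy is at most $\frac12\E\int a^2$ \citep[Proposition 1]{lehec}. Both are applied conditionally on the path before $-1$.

\emph{Step 3: proof of} (i). We hide the slow part of the perturbation in the Brownian motion and the fast part in the sampling error. Write $G_\theta(y)=G_0(y+\theta\psi_\theta(y))$ for $|y|\leq M$, and extend $\psi_\theta$ by constants. It is bounded and Lipschitz, uniformly in small $\theta$. Let $\Psi_t=\varphi_0(t)\psi_\theta(Y_t)$, where $\varphi_0$ is smooth, vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. Both $\Psi$ and the associated $f$ are $H$-H\"older continuous in $L^2$ on $(-\infty,T]$.

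Let $\varphi$ be a smooth probability density with support in $(0,1)$. Put $\delta=\en^2$, $\varphi_\delta=\delta^{-1}\varphi(\cdot/\delta)$ and $a=\theta\tilde K*\varphi_\delta''*f$. This process is adapted, and $K*a=\theta\varphi_\delta*\Psi$ by \eqref{inv}. The function $\mathsf k=\tilde K*\varphi''$ satisfies $|\mathsf k(x)|\leq C(1+x)^{-3/2-H}$ and $\int\mathsf k=0$. Hence
\[
a_t=\theta\delta^{-1/2-H}\int_0^\infty\mathsf k(x)(f_{t-\delta x}-f_t)\,dx,\qquad\|a_t\|_{L^2}\leq C|\theta|\delta^{-1/2}.
\]
Let $\tilde P$ be the law of the data when the variance is $G_0(\tilde Y)$, where $\tilde Y=Y+\theta\varphi_\delta*\Psi$ is the moving average of $\tilde B$. Since $W$ and the noise are independent of $B$, the entropy bound and Pinsker's inequality give $\|\tilde P-P^n_{F_0,K}\|_{TV}\leq C|\theta|\delta^{-1/2}$.

On the event $\{\sup_{[0,T]}|Y|\leq M\}$, we have
\[
|G_\theta(Y_t)-G_0(\tilde Y_t)|\leq C|\theta|\,|\Psi_t-(\varphi_\delta*\Psi)_t|,
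\]
and the right-hand side has $L^2$ norm $O(|\theta|\delta^H)$. Condition on $B$ and apply \eqref{kl} and Pinsker's inequality. As $\Delta_n^{-1/4}\delta^H=\delta^{-1/2}=1/\en$, the two comparisons give
\[
\|P^n_{F_\theta,K}-P^n_{F_0,K}\|_{TV}\leq\mathbb P\Big(\sup_{[0,T]}|Y|>M\Big)+C_M|\theta|/\en.
\]
Let $c\downarrow0$ and then $M\to\infty$.

\emph{Step 4: proof of} (ii). We have $G^*(y)=G(\alpha+\beta y)$ with $\beta>0$. Cut off $K$ smoothly so close to zero that its $L^2$ norm falls below $\beta$. Add a smooth bump with disjoint support so that the norm equals $\beta$, and call the result $\beta K^*$. The kernel $K^*$ satisfies Assumption \ref{a2}, and $\beta K^*-K$ vanishes near zero. If $Y^*$ is the moving average of $B$ with kernel $K^*$, then $\Psi=\varphi_0\cdot(\alpha+\beta Y^*-Y)$ is adapted and has smooth paths. By \eqref{inv}, $\alpha+\beta Y^*=Y+K*a$ on $[0,T]$, with the continuous adapted process $a=\tilde K*f''$. The law of $G^*(Y^*)$ on $[0,T]$ is therefore absolutely continuous with respect to that of $G(Y)$. The conditional law of $X$ given $V$ is the same in both models. \qed

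\end{document}
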